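# Nested Model Selection: A Short Proof Using the Bias of the Minimum Empirical Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiani and Seyfe showed that, for two nested Glivenko–Cantelli models, a vanishing threshold on the drop in minimum empirical risk detects whether the minimum risk has dropped. We prove this theorem in a few lines, under the same hypotheses and with an explicit threshold: the bias of the larger model's minimum empirical risk, divided by the error probability $\delta$. The bias vanishes by bounded convergence. When the two minimum risks agree, the empirical drop is non-negative and its mean is at most this bias, so Markov's inequality applies at every sample size. The guarantees for the nested empirical risk (NER) method and its sorted version (S-NER) follow from the same inequality.

**Contents.** 1 Introduction · 2 Preliminaries · 3 Concepts and Definitions · 4 Model Selection in Nested Model Families · 5 Model Sorting and Selection · 6 Model Selection in Linear Regression · 7 Conclusion · Appendices A–C

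## 1 Introduction

Each parameter added to a learning model must be estimated, stored and evaluated. It is therefore worth enlarging a model only if doing so lowers the best achievable risk. The training error does not settle this question directly, since it can fall even when the added parameters are useless. Criteria such as AIC [2] and BIC [3] correct for this effect with a penalty.

In [1], Hajiani and Seyfe instead test the successive empirical excess risk (SEER), which is the drop in minimum empirical risk between consecutive nested models. Their main result [1, Theorem 11] gives probably approximately correct (PAC) bounds on this drop. It asserts that some $o(1)$ threshold separates useful expansions from useless ones, provided the loss classes are Glivenko–Cantelli. Their general guarantees for NER and S-NER rest on it.

The proof in [1, Appendix A] passes through three auxiliary theorems. These show that each minimum empirical risk converges, that the difference of two such minima converges, and that the error of this difference has a vanishing PAC bound. The third step replaces a fixed tolerance by one that shrinks with the sample size, without constructing it. The standard way to complete the step is to take a quantile of the error for each sample size and confidence level, and then to verify that these quantiles vanish. This leaves the threshold implicit.

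Related results obtain rates from stronger assumptions. In [4], Sin and White prove consistency for penalties that vanish but dominate the fluctuations of the fitted criterion. In [5], Nguyen derives such a result from a limit law for the minimum empirical risk, assuming compact parameter sets and Lipschitz losses. In [6], Mendes treats nested regression models using martingale inequalities and bracketing entropy. In [7], Wu and Yang bound the minimum risk under Gaussian or exponential integrability. None of these assumptions is available in [1, Theorem 11].

Can the threshold simply be written down, with no analysis of the fluctuations? It can, because nesting makes the empirical drop non-negative, and the tail of a non-negative variable is controlled by its mean. For a useless expansion, that mean is a difference of two biases.

The ingredients are classical. Comparing minima through the uniform deviation is standard [8]. The downward bias of a sample minimum is well known in stochastic programming [9, 10], and Mak, Morton and Wood [9] use it with a non-negative sample gap to assess a candidate solution. Convergence in mean of sample minima is studied in [11]. Our contribution is to observe that the bias itself supplies the threshold required in [1].

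The results are as follows.

1. We prove [1, Theorem 11] with an explicit threshold whose upper bound holds at every sample size (Section 4). **Lemma 4 and Appendix A make up the entire proof.**
2. We deduce the NER and S-NER guarantees from a single event, with consistency for each fixed $\delta$ (Sections 4.3 and 5).
3. We evaluate the threshold for least squares, where the argument applies even without the Glivenko–Cantelli property (Section 6).

Sections 2 and 3 fix notation and definitions. Section 4 treats the PAC bounds and order selection, Section 5 treats model sorting, and Section 6 treats regression. Section 7 concludes, and the appendices contain the deferred proofs.

## 2 Preliminaries

Let $S_n=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\mathcal P$. A model $\mathcal M_k$ is a set of predictors, and $l(z,f)\ge 0$ is the loss of a predictor $f$ at an observation $z$. This covers both supervised and unsupervised learning. The risk and the empirical risk are

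$$R(f)=\mathbb E\,l(Z,f),\qquad R_{emp}(S_n,f)=\frac1n\sum_{s=1}^n l(z_s,f).$$

Their minima over $\mathcal M_k$ are denoted by

$$R_k=\min_{f\in\mathcal M_k}R(f),\qquad \hat R_k=\min_{f\in\mathcal M_k}R_{emp}(S_n,f).$$

In [1], these are written $R(\boldsymbol\theta_k^*)$ and $R_{emp}(S_n,\hat{\boldsymbol\theta}_k)$. Non-negativity of the loss is assumed in [1, Section 2]. We also keep the conventions implicit there: risks are finite, the minima exist, and the random quantities considered are measurable. All limits are taken as $n\to\infty$, with the models and $\mathcal P$ fixed.

## 3 Concepts and Definitions

**Definition 1 (Nested Models).** The model $\mathcal M_i$ is *nested* in $\mathcal M_j$ if $\mathcal M_i\subseteq\mathcal M_j$ as sets of predictors. A family is *sequentially nested* if $\mathcal M_1\subseteq\dots\subseteq\mathcal M_L$.

A minimum cannot increase when the set is enlarged. Hence the empirical drop of a nested pair satisfies

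$$D_{i,j}=\hat R_i-\hat R_j\ge0 .$$

In a sequentially nested family, $D_{k-1,k}$ is the SEER.

**Definition 2 (Glivenko–Cantelli Model).** The model $\mathcal M_k$ is *Glivenko–Cantelli* if its loss class is, that is, if

$$\sup_{f\in\mathcal M_k}\big|R_{emp}(S_n,f)-R(f)\big|\to0\quad\text{in probability.}$$

The threshold is built from the following number.

**Definition 3 (Bias).** The *bias* of $\mathcal M_k$ at sample size $n$ is $b_k(n)=R_k-\mathbb E\hat R_k$.

## 4 Model Selection in Nested Model Families

We first show that the bias vanishes. We then use it as a threshold and apply the resulting test to order selection.

### 4.1 Properties of the Minimum Empirical Risk

**Lemma 4.** *If $\mathcal M_k$ is Glivenko–Cantelli, then $\hat R_k\to R_k$ in probability and $0\le b_k(n)\to0$.*

**Proof.** The minima of two functions differ by at most their uniform distance, so $\hat R_k\to R_k$ in probability. For a risk minimizer $f^*\in\mathcal M_k$, we have $0\le\hat R_k\le R_{emp}(S_n,f^*)$, and the right side has mean $R_k$. Therefore

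$$0\le b_k(n)\le\mathbb E\min\big\{|R_k-\hat R_k|,\;R_k\big\}\to0$$

by bounded convergence. ∎

### 4.2 PAC Bounds on the SEER

The following is [1, Theorem 11], with the threshold made explicit.

**Theorem 5.** *Let $\mathcal M_i\subseteq\mathcal M_j$ be Glivenko–Cantelli models. For every $0<\delta\le1$, the threshold*

$$\gamma_{i,j}(n,\delta)=\frac{b_j(n)}{\delta}$$

*is $o(1)$, and the following hold.*

- ***State 1.*** *If $R_i>R_j$, then $\mathbb P\{D_{i,j}\ge\gamma_{i,j}(n,\delta)\}\to1$. In particular, there is an $N_1$ such that this probability is at least $1-\delta$ for all $n\ge N_1$.*
- ***State 2.*** *If $R_i=R_j$, then $\mathbb P\{D_{i,j}\le\gamma_{i,j}(n,\delta)\}\ge1-\delta$ for all $n\ge1$. More generally,*

$$\mathbb P\{D_{i,j}\ge t\}\le \frac{b_j(n)}{t}\qquad\text{for all }t>0. \tag{1}$$

**Proof.** See Appendix A. ∎

One threshold serves both states and every submodel of $\mathcal M_j$. The integer $N_2$ required for State 2 in [1] is $1$, for all $\delta$ at once. Applying the theorem to consecutive models gives the SEER bounds of [1, Corollary 12].

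The selection methods accept an expansion when the drop is at least the threshold, so they need a strictly positive threshold. Following the principle used in [4, 5], we add a term that vanishes more slowly than the bias.

**Corollary 6 (Simultaneous Tests).** *Consider a finite family of Glivenko–Cantelli models, and fix $0<\delta\le1$. Put*

$$b(n)=\max_k b_k(n),\qquad t_n=\frac{b(n)}{\delta}+\sqrt{b(n)+\frac1n}. \tag{2}$$

*Then $0<t_n\to0$, and $t_n$ may replace $\gamma_{i,j}(n,\delta)$ in Theorem 5 for every nested pair in the family. Moreover, the event*

$$E_n=\big\{\text{for every nested pair }\mathcal M_i\subseteq\mathcal M_j:\quad D_{i,j}\ge t_n\iff R_i>R_j\big\}$$

*has probability tending to one.*

**Proof.** Lemma 4 gives $t_n\to0$. If $R_i>R_j$, then $D_{i,j}-t_n$ tends in probability to a positive constant. If $R_i=R_j$, then (1) gives

$$\mathbb P\{D_{i,j}\ge t_n\}\le b(n)/t_n\le\min\big\{\delta,\sqrt{b(n)}\big\}.$$

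Thus both states hold, and each of the finitely many tests errs with probability tending to zero. ∎

The threshold in [1] is written $\gamma_{i,j}(S_n,\delta)$, but in the proof it is deterministic and is obtained from convergence under the given $\mathcal P$. Ours is of the same kind. The next proposition, which is not used elsewhere, shows that dependence on $\mathcal P$ is unavoidable at this level of generality.

**Proposition 7.** *There are two finite nested models with the following property. Let $0<\delta<1$, and let $g_n(S_n)$ be statistics that do not depend on $\mathcal P$ and tend to zero in probability whenever the risks are finite. Then, for some $\mathcal P$ with finite risks and $R_1=R_2$, the bound $\mathbb P\{D_{1,2}\le g_n(S_n)\}\ge1-\delta$ fails for infinitely many $n$.*

**Proof.** See Appendix C. ∎

### 4.3 NER Model Order Selection

For a sequentially nested family $\{\mathcal M_k\}_{k=1}^L$, the true order is $K=\min\{k:R_k=R_L\}$. With the threshold (2), the NER method of [1] sets

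$$T_1=1,\qquad T_k=\mathbb I\{D_{k-1,k}\ge t_n\}\quad(2\le k\le L),\qquad \hat K=\max\{k:T_k=1\}.$$

**Theorem 8.** *Suppose that the models are Glivenko–Cantelli, and fix $0<\delta\le1$. Then $\mathbb P\{\hat K>K\}\le\delta$ for every $n$, and $\mathbb P\{\hat K=K\}\to1$.*

**Proof.** See Appendix B. ∎

In particular, $\mathbb P\{\hat K=K\}\ge1-(L-K+1)\delta$ for all large $n$. This gives the conclusions of [1, Theorem 13 and Corollary 14].

## 5 Model Sorting and Selection

The S-NER method [1, Algorithm 1] builds a nested family from the data. It starts from a model $\mathcal M_0$ and $L$ unused parameter blocks. At each step, every unused block defines a candidate model containing the current one. The candidate with the least minimum empirical risk is accepted if its empirical drop reaches the threshold. The method stops at the first rejection, or when no block remains, and returns its current model.

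Only finitely many models can occur as candidates. We use the threshold (2) for the family consisting of these models and $\mathcal M_0$.

We adopt the criterion of correctness stated just before [1, Theorem 15]. A run is *correct* if every accepted expansion strictly lowers the minimum risk, and no candidate at the rejecting step lowers it.

**Theorem 9.** *Suppose that the possible candidate models are Glivenko–Cantelli, and fix $0<\delta\le1$. Then the probability of a correct run tends to one. In particular, it is at least $1-L\delta$ for all large $n$.*

**Proof.** See Appendix B. ∎

This gives the conclusions of [1, Theorem 15 and Corollary 16] under that criterion.

The criterion is local. Although [1] describes the output as containing a global risk minimizer, a correct run need not find one. For example, let $x_1,x_2$ be independent uniform signs, let $y=x_1x_2$, and use the zero-one loss. Take the predictors $x_1^{\theta_1}x_2^{\theta_2}$ with $\theta_1,\theta_2\in\{0,1\}$, where unused parameters are zero. The initial model $\{1\}$ and both candidates $\{1,x_1\}$ and $\{1,x_2\}$ have minimum risk $1/2$. A correct run therefore stops at once, while the full model has minimum risk zero.

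## 6 Model Selection in Linear Regression

Our proofs use the Glivenko–Cantelli property only to obtain $\hat R_k\to R_k$ in probability. This matters for least squares with unrestricted coefficients. With a single standard Gaussian covariate, the difference between empirical risk and risk is a quadratic polynomial in the coefficient, and its leading term is almost surely nonzero. The uniform deviation is then infinite.

The minima converge nevertheless. Suppose that $(\mathbf x,y)$ has finite second moments and that $\mathbb E\,\mathbf x\mathbf x^T$ is invertible. By the normal equations, $\hat R_k$ is a continuous function of the sample second moments near their limits. The law of large numbers gives $\hat R_k\to R_k$, so Theorems 5, 8 and 9 remain valid.

Now let $y=\mathbf x^T\boldsymbol\theta^*+\varepsilon$, where the noise is independent of $\mathbf x$ with mean zero and variance $\sigma^2$. Suppose that $\mathcal M_j$ uses a fixed set of $p$ covariates containing the support of $\boldsymbol\theta^*$, and that its design matrix has rank $p$ almost surely. Then $R_j=\sigma^2$. Given the design, $n\hat R_j$ is the squared norm of a projection of the noise onto a subspace of dimension $n-p$, so its mean is $(n-p)\sigma^2$. Hence

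$$b_j(n)=\frac{p\sigma^2}{n},\qquad \gamma_{i,j}(n,\delta)=\frac{p\sigma^2}{n\delta}.$$

This has the same scale $\sigma^2/n$ as the chi-square threshold of [1, Theorem 17]. That separate result, which we do not reprove, depends more favorably on $p$ and $\delta$ but assumes Gaussian noise.

## 7 Conclusion

When two nested models have the same minimum risk, their empirical drop is non-negative and has mean at most the bias of the larger model. That bias vanishes by bounded convergence. Markov's inequality then gives the PAC bounds of Hajiani and Seyfe with an explicit threshold. A slightly larger threshold makes all tests in a finite family correct at once, with probability tending to one, which yields the NER and S-NER guarantees.

## Appendix A. Proof of Theorem 5

By Lemma 4, $\gamma_{i,j}(n,\delta)\to0$ and $D_{i,j}-\gamma_{i,j}(n,\delta)\to R_i-R_j$ in probability. In State 1 this limit is positive, which proves the claim.

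In State 2, we have $D_{i,j}\ge0$ and

$$\mathbb E D_{i,j}=b_j(n)-b_i(n)\le b_j(n).$$

Markov's inequality gives (1). If $b_j(n)>0$, take $t=b_j(n)/\delta$. If $b_j(n)=0$, then $D_{i,j}=0$ almost surely, and the claim is immediate. ∎

## Appendix B. Consistency

**Proof of Theorem 8.** If $\hat K>K$, then $D_{K,L}\ge D_{\hat K-1,\hat K}\ge t_n$. Since $R_K=R_L$, inequality (1) bounds the probability of this event by $b(n)/t_n\le\delta$.

On the event $E_n$, we have $T_k=0$ for all $k>K$. We also have $T_K=1$, because either $K=1$ or $R_{K-1}>R_K$. Thus $\hat K=K$ on $E_n$, and Corollary 6 applies. ∎

**Proof of Theorem 9.** The model $\mathcal M_0$ is contained in a candidate, so it is also Glivenko–Cantelli, and Corollary 6 applies to the family. The event $E_n$ covers all nested pairs, including those chosen from the data.

On $E_n$, every accepted expansion strictly lowers the minimum risk. If the best candidate is rejected, then every candidate at that step has empirical drop below $t_n$. On $E_n$, none of them lowers the minimum risk. Hence the run is correct on $E_n$, whose probability tends to one. ∎

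## Appendix C. Proof of Proposition 7

We iterate the device of Bahadur and Savage [12], in which rare large values change a mean without appearing in the sample. Related asymptotic obstructions are studied in [13].

For real $z$, let $l(z,f_1)=\max\{z,0\}$ and $l(z,f_2)=\max\{-z,0\}$. Put $\mathcal M_1=\{f_1\}$ and $\mathcal M_2=\{f_1,f_2\}$. Whenever $Z$ is integrable, both models are Glivenko–Cantelli and $R_1-R_2=\max\{\mathbb EZ,0\}$. By Lemma 4, the event $A_n=\{D_{1,2}>g_n(S_n)\}$ has probability tending to one under every integrable law with positive mean.

Let $V$ be uniform on $(0,1)$, and set $p_1=1$. Given $p_1,\dots,p_m$, define

$$Z_m=1-\sum_{k=1}^m\frac{2^{-k}}{p_k}\,\mathbb I\{V<p_k\}.$$

Since $\mathbb EZ_m=2^{-m}>0$, we can choose $n_m\ge m$ such that $A_{n_m}$ has probability at least $1-1/m$ under the law of $Z_m$. Then set $p_{m+1}=\min\{p_m,1/(mn_m)\}$.

The infinite series has non-negative terms and mean one. Hence the limit $Z_\infty$ is integrable with mean zero, and $R_1=R_2$ under its law. Moreover, $Z_\infty=Z_m$ unless $V<p_{m+1}$. Samples of size $n_m$ from the two laws can therefore be coupled to differ with probability at most $n_mp_{m+1}\le1/m$.

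Under the law of $Z_\infty$, it follows that $\mathbb P(A_{n_m})\ge1-2/m$. This exceeds $\delta$ for all large $m$. ∎
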